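# A direct analysis of two-level DDM preconditioners for positive Maxwell equations

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Domain decomposition and preliminaries
2. An abstract two-level method
3. An additive Schwarz method
4. A SORAS method

**Abstract.** We give a short proof of the spectral estimates of Bootland, Dolean, Nataf and Tournier [1] for additive Schwarz and SORAS preconditioners whose coarse spaces combine a near-kernel with GenEO eigenvectors. The setting is theirs: the finite element matrix, the local solver matrices and the approximate coarse matrix are symmetric positive definite, and SORAS uses projected local solves when the coarse solve is inexact. One argument covers both methods, with exact or inexact coarse solves, and its constants are at least as good as the original ones. We regard the one-level preconditioner as a seminorm, so that the error in the coarse solve is handled by a triangle inequality. The fictitious space lemma is not needed.

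## 1 Domain decomposition and preliminaries

### 1.1 Domain decomposition

We work in the setting of [1, 6]. Let $A\in\mathbb R^{n\times n}$ be a symmetric positive definite (SPD) matrix assembled from symmetric positive semidefinite element matrices. The motivating example is an edge element discretisation of
$$\int_\Omega \mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}v+\sigma\,u\cdot v,\qquad \mu,\sigma>0.$$
We write $(\cdot,\cdot)$ for the Euclidean product, $a(u,v):=(Au,v)$, and $\|x\|_K^2:=(Kx,x)$ for any symmetric positive semidefinite $K$.

Each subdomain $\Omega_i$, $1\le i\le N$, is a union of mesh cells. It has $n_i$ degrees of freedom, a restriction matrix $R_i$, and a Neumann matrix $A_i^{Neu}$ assembled from its cells. Diagonal matrices $D_i$ form a partition of unity, $\sum_iR_i^TD_iR_i=I$.

Let $k_0:=\max_i\#\{j\mid R_jAR_i^T\neq0\}$, and let $k_1$ be the largest number of subdomains that share a cell. Then, for all $x_i\in\mathbb R^{n_i}$ and $u\in\mathbb R^n$,
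$$\Big\|\sum_iR_i^Tx_i\Big\|_A^2\le k_0\sum_i\|R_i^Tx_i\|_A^2,\qquad \sum_i\|R_iu\|_{A_i^{Neu}}^2\le k_1\|u\|_A^2.\tag{1}$$
For the first inequality, expand the square and bound each term with $R_jAR_i^T\ne0$ by $\frac12(\|R_i^Tx_i\|_A^2+\|R_j^Tx_j\|_A^2)$. The second holds because its left side counts the energy of each cell at most $k_1$ times.

### 1.2 Preliminaries

**The near-kernel.** Let $G$ be any subspace of $\mathbb R^n$; for Maxwell's equations it consists of the discrete gradients. Put $G_i:=R_iG$ and $V_G:=\sum_iR_i^TD_iG_i$. The local solves use SPD matrices $B_i$, with inner products $b_i(x,y):=(B_ix,y)$. We denote by $\xi_{0i}$ the $b_i$-orthogonal projection on $G_i$.

**The coarse solve.** Let the columns of $Z$ be a basis of a coarse space $V_0\subset\mathbb R^n$, and let $V_0^\perp$ be its $a$-orthogonal complement. Let $\tilde E$ be any SPD substitute for $E:=Z^TAZ$. Given a one-level preconditioner $H$, the two-level preconditioner is
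$$M^{-1}:=Z\tilde E^{-1}Z^T+(I-\tilde P_0)H(I-\tilde P_0^T),\qquad \tilde P_0:=Z\tilde E^{-1}Z^TA.\tag{2}$$
Let $0<\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\tilde E^{-1}E$ (both are taken to be $1$ if $V_0=\{0\}$), and put
$$\epsilon_A:=\max(|1-\lambda_-|,|1-\lambda_+|).$$

By its definition, $\tilde P_0$ is $a$-self-adjoint and vanishes on $V_0^\perp$. Since $\tilde P_0Z=Z\tilde E^{-1}E$, it maps $V_0$ to itself, with eigenvalues in $[\lambda_-,\lambda_+]$ there. When $\tilde E=E$, it is the $a$-orthogonal projection $P_0$ on $V_0$.

**Generalized eigenvalue problems (GEVPs).** Let $K$ and $L$ be symmetric positive semidefinite, and consider the problem $(K\phi,x)=\lambda(L\phi,x)$ with $\phi$ and the test vectors $x$ in a given subspace. That subspace has a basis of eigenvectors $\phi_k$, orthogonal for both $K$ and $L$, with eigenvalues $\lambda_k=\|\phi_k\|_K^2/\|\phi_k\|_L^2$.

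For definite $L$, the only case arising for positive Maxwell equations, this is the spectral theorem. For singular $L$, apply that theorem to $K$ and $K+L$ on a complement of their common kernel, add a basis of that kernel, and allow $\lambda_k=\infty$, with $0/0:=0$.

The *truncation* of $x=\sum_kc_k\phi_k$ at a threshold $\theta\ge0$ is $y:=\sum_{\lambda_k\le\theta}c_k\phi_k$. It satisfies
$$x-y\in\operatorname{span}\{\phi_k\mid\lambda_k>\theta\},\qquad \|y\|_K^2=\sum_{\lambda_k\le\theta}c_k^2\|\phi_k\|_K^2\le\theta\,\|x\|_L^2.\tag{3}$$

### 1.3 The estimates and earlier proofs

Sections 3 and 4 recall the two choices of $H$ and $V_0$ made in [1]. They depend on thresholds $\tau$ and $\gamma$, where $\gamma=1$ for additive Schwarz. Throughout, we put
$$\omega:=k_0\gamma,\qquad \beta:=k_1\tau.$$
The result of [1] is that, for both methods, the spectrum of $M^{-1}A$ lies in $[c_T,c_R]$, where
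$$\begin{aligned}
c_T&=\Big(\beta+\frac{(1+\epsilon_A\sqrt{\omega\beta})^2}{\lambda_-}\Big)^{-1},\\
c_R&=\tfrac12\Big(\omega(1+\epsilon_A^2)+\lambda_++\sqrt{(\omega(1+\epsilon_A^2)-\lambda_+)^2+4\lambda_+\omega\epsilon_A^2}\Big).
\end{aligned}\tag{4}$$
For $\tilde E=E$ this gives $\kappa(M^{-1}A)\le(1+k_1\tau)\max(1,k_0\gamma)$.

We shall prove, for the same methods, that every eigenvalue $\lambda$ of $M^{-1}A$ satisfies
$$\Big(\beta+\frac{1+\omega\beta\epsilon_A^2}{\lambda_-}\Big)^{-1}\le\lambda\le\max\big(\omega,\ \lambda_++\omega(1-\lambda_+)^2\big).\tag{5}$$
This implies the bounds (4). The lower bound in (5) is clearly at least $c_T$. For the upper bound, put $p:=\lambda_++\omega\epsilon_A^2$ and observe that
$$c_R=\tfrac12\Big(p+\omega+\sqrt{(p-\omega)^2+4\omega^2\epsilon_A^2}\Big)\ge\max(\omega,p).$$

The proofs in [1] follow Nataf [6] and apply the fictitious space lemma to each variant in turn. The later paper [2] takes the same route for additive Schwarz with exact coarse solves. The correction formula (2) goes back to Mandel [5], GenEO to [9], its SORAS version to [4], and the projected local solves to [6]. Inequalities (1) and (3) are standard [3, Chapter 7].

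Lemma 2.1 below is the classical argument of abstract Schwarz theory [10, Chapter 2], and no novelty is claimed for it. Its closest predecessor is the work of Spillane [8, Lemmas 1 and 2], which treats GenEO methods with exact coarse solves without fictitious spaces. The strategy of deducing inexact bounds from exact ones is also familiar from multigrid, for a different two-level operator [7].

The simplification comes from two steps.

- Theorem 2.2 obtains (5) from the two inequalities of Lemma 2.1 without returning to the subdomains. Unlike in [1, 6], no decomposition is rebuilt around $\tilde P_0$ and no parameter is optimised.
- For SORAS, we use the two eigenproblems one after the other. This removes the projection on their joint eigenspace and the auxiliary estimates for it in [1, 6].

No result from the literature is used beyond elementary linear algebra.

## 2 An abstract two-level method

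### 2.1 The underlying one-level method

For each $i$, let $J_i$ be either $R_i^T$ or $R_i^TD_i$, and let $\Pi_i$ be the $b_i$-orthogonal projection on a subspace $W_i\subset\mathbb R^{n_i}$. Solving the local problems in the spaces $W_i$ gives
$$H:=\sum_iJ_i\Pi_iB_i^{-1}J_i^T.\tag{6}$$

**Assumption 2.1.** There are constants $\gamma,\tau\ge0$ such that the following hold for each $i$.

- *Local continuity:* $\|J_iz\|_A^2\le\gamma\|z\|_{B_i}^2$ for all $z\in W_i$.
- *Local approximation:* for every $x\in\mathbb R^{n_i}$ there is $z\in W_i$ with
$$R_i^TD_ix-J_iz\in V_0,\qquad \|z\|_{B_i}^2\le\tau\|x\|_{A_i^{Neu}}^2.$$

For both methods, these properties will be read off from (3).

The local solutions $T_iu:=\Pi_iB_i^{-1}J_i^TAu\in W_i$ satisfy $HAu=\sum_iJ_iT_iu$ and
$$b_i(T_iu,z)=a(u,J_iz)\qquad\text{for all }z\in W_i.\tag{7}$$
Hence $a(u,HAu')=\sum_ib_i(T_iu,T_iu')$. It follows that $H$ is symmetric and that
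$$|u|:=a(u,HAu)^{1/2}=\Big(\sum_i\|T_iu\|_{B_i}^2\Big)^{1/2}$$
is a seminorm on $\mathbb R^n$.

**Lemma 2.1.** *Under Assumption 2.1,*
$$|u|\le\sqrt\omega\,\|u\|_A\quad\text{for all }u\in\mathbb R^n,\qquad \|v\|_A\le\sqrt\beta\,|v|\quad\text{for all }v\in V_0^\perp.$$

**Proof.** By (1) and local continuity,
$$\|HAu\|_A^2\le k_0\sum_i\|J_iT_iu\|_A^2\le\omega|u|^2.$$
Thus $|u|^2=a(u,HAu)\le\sqrt\omega\,\|u\|_A|u|$, which gives the first inequality.

For $v\in V_0^\perp$, let $z_i\in W_i$ be given by local approximation with $x=R_iv$. By (1), $\sum_i\|z_i\|_{B_i}^2\le\beta\|v\|_A^2$. The partition of unity, orthogonality to $V_0$, (7) and the Cauchy–Schwarz inequality give, in that order,
$$\|v\|_A^2=\sum_ia(v,R_i^TD_iR_iv)=\sum_ia(v,J_iz_i)=\sum_ib_i(T_iv,z_i)\le\sqrt\beta\,|v|\,\|v\|_A.\qquad\blacksquare$$

### 2.2 Exact and inexact coarse solves

**Theorem 2.2.** *Under Assumption 2.1, the preconditioner defined by (2) and (6) satisfies (5) for every SPD matrix $\tilde E$.*

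**Proof.** The operator $M^{-1}A$ is $a$-self-adjoint, so it suffices to compare its quadratic form with $\|u\|_A^2$. Fix $u\in\mathbb R^n$ and put $w:=(I-\tilde P_0)u$. Since $\tilde P_0^TA=A\tilde P_0$,
$$q:=a(M^{-1}Au,u)=a(\tilde P_0u,u)+|w|^2.\tag{8}$$

• *Upper bound.* By Lemma 2.1,
$$q\le a(\tilde P_0u,u)+\omega\|w\|_A^2=a(f(\tilde P_0)u,u),\qquad f(t):=t+\omega(1-t)^2.$$
The spectrum of $\tilde P_0$ lies in $[0,\lambda_+]$ and $f$ is convex, so $q\le\max(f(0),f(\lambda_+))\,\|u\|_A^2$.

• *Lower bound.* Write $u=u_0+v$ with $u_0\in V_0$ and $v\in V_0^\perp$. Then $w-v=(I-\tilde P_0)u_0$, and the eigenvalue bounds for $\tilde P_0$ on $V_0$ give
$$\|w-v\|_A\le\epsilon_A\|u_0\|_A,\qquad |w|^2+\lambda_-\|u_0\|_A^2\le q.$$
We use both parts of Lemma 2.1 with the triangle inequality $|v|\le|w|+|w-v|$, and then the Cauchy–Schwarz inequality in $\mathbb R^2$:
$$\|v\|_A^2\le\beta|v|^2\le\beta\big(|w|+\sqrt\omega\,\epsilon_A\|u_0\|_A\big)^2\le\beta\Big(1+\frac{\omega\epsilon_A^2}{\lambda_-}\Big)q.$$
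Adding $\|u_0\|_A^2\le q/\lambda_-$ yields
$$\|u\|_A^2\le\Big(\beta+\frac{1+\omega\beta\epsilon_A^2}{\lambda_-}\Big)q.\qquad\blacksquare$$

When $\tilde E=E$, identity (8) reads $q=\|u_0\|_A^2+|v|^2$. Lemma 2.1 then improves the lower bound $1/(1+\beta)$ to $1/\max(1,\beta)$, the usual form for hybrid preconditioners [8, 10].

## 3 An additive Schwarz method

Take $B_i:=R_iAR_i^T$, $J_i:=R_i^T$ and $W_i:=\mathbb R^{n_i}$, so that (6) becomes
$$H=\sum_iR_i^T(R_iAR_i^T)^{-1}R_i.\tag{9}$$

**GEVP 3.1 (lower bound).** On $\mathbb R^{n_i}$, consider
$$(I-\xi_{0i}^T)D_iB_iD_i(I-\xi_{0i})\,\phi=\lambda A_i^{Neu}\phi.$$
Given $\tau\ge0$, let $V_{i,\tau}$ be the span of the eigenvectors with $\lambda>\tau$.

The coarse space of [1] is
$$V_0:=V_G+\sum_iR_i^TD_i(I-\xi_{0i})V_{i,\tau}=\sum_iR_i^TD_i(G_i+V_{i,\tau}).\tag{10}$$
The two expressions agree because $\xi_{0i}$ takes its values in $G_i$. It remains to verify Assumption 2.1.

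• *Local continuity.* We have $\|R_i^Tz\|_A=\|z\|_{B_i}$, so $\gamma=1$.

• *Local approximation.* Let $y$ be the truncation of $x$ at $\tau$ for GEVP 3.1, and put $z:=D_i(I-\xi_{0i})y$. By (3), $\|z\|_{B_i}^2\le\tau\|x\|_{A_i^{Neu}}^2$ and
$$R_i^TD_ix-J_iz=R_i^TD_i\big((x-y)+\xi_{0i}y\big)\in V_0.$$

Theorem 2.2 now gives the following result.

**Theorem 3.1.** *Let $M^{-1}$ be defined by (2), (9) and (10), with $\tilde E$ SPD. Then (5), and hence the bounds (4), hold with $\omega=k_0$ and $\beta=k_1\tau$. In particular, if $\tilde E=E$, then*
$$\kappa(M^{-1}A)\le(1+k_1\tau)\,k_0.$$

This includes the estimate of [1] without GenEO enrichment. The constant $\tau_0$ there is the largest eigenvalue of GEVP 3.1 over all subdomains. When it is finite, the choice $\tau=\tau_0$ selects no eigenvector, so that $V_0=V_G$.

## 4 A SORAS method

For the symmetrised optimised restricted additive Schwarz (SORAS) method, the $B_i$ are arbitrary SPD matrices and $J_i:=R_i^TD_i$. There are two eigenproblems. The second is posed in weak form on $G_i^{\perp_{B_i}}$, the $b_i$-orthogonal complement of $G_i$.

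**GEVP 4.1 (lower bound).** On $\mathbb R^{n_i}$, consider
$$(I-\xi_{0i}^T)B_i(I-\xi_{0i})\,\phi=\lambda A_i^{Neu}\phi.$$
Given $\tau\ge0$, let $V_{i,\tau}$ be the span of the eigenvectors with $\lambda>\tau$.

**GEVP 4.2 (upper bound).** For $\psi\in G_i^{\perp_{B_i}}$, consider
$$a(R_i^TD_i\psi,R_i^TD_ix)=\mu\,b_i(\psi,x)\qquad\text{for all }x\in G_i^{\perp_{B_i}}.$$
Given $\gamma\ge0$, let $V_{i,\gamma}$ be the span of the eigenvectors with $\mu>\gamma$, and $W_i$ the span of those with $\mu\le\gamma$.

This gives a $b_i$-orthogonal splitting
$$\mathbb R^{n_i}=G_i\oplus V_{i,\gamma}\oplus W_i.\tag{11}$$
The coarse space of [1], rewritten as in (10), and the one-level operator are
$$V_0:=\sum_iR_i^TD_i(G_i+V_{i,\tau}+V_{i,\gamma}),\qquad H=\sum_iR_i^TD_i\,\Pi_iB_i^{-1}D_iR_i.\tag{12}$$
In [1], $W_i$ is called $W_{i,\gamma}$ and $\Pi_i$ is written $(I-\eta_i)(I-\xi_{0i})$. The closing formula of [1] is printed without the factors $D_i$, but they belong to the operator defined and analysed there, as they do in [6, equation (28)].

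We verify Assumption 2.1.

• *Local continuity.* A vector $z\in W_i$ is its own truncation at $\gamma$ for GEVP 4.2. Hence (3) gives $\|J_iz\|_A^2\le\gamma\|z\|_{B_i}^2$.

• *Local approximation.* Let $y$ be the truncation of $x$ at $\tau$ for GEVP 4.1, and put $z:=\Pi_iy=\Pi_i(I-\xi_{0i})y\in W_i$. An orthogonal projection does not increase the norm, so (3) gives
$$\|z\|_{B_i}^2\le\|(I-\xi_{0i})y\|_{B_i}^2\le\tau\|x\|_{A_i^{Neu}}^2.$$
By (3) and (11),
$$x-z=(x-y)+(I-\Pi_i)y\in V_{i,\tau}+G_i+V_{i,\gamma},$$
and therefore $R_i^TD_ix-J_iz=R_i^TD_i(x-z)\in V_0$.

Thus Theorem 2.2 applies. Moreover, by (11) the range of $J_i(I-\Pi_i)$ lies in $V_0$. Hence $(I-P_0)J_i\Pi_i=(I-P_0)J_i$, and $\Pi_i$ can be omitted from the preconditioner when the coarse solve is exact. We have proved the following.

**Theorem 4.1.** *Let $M^{-1}$ be defined by (2) and (12), with $\tilde E$ and all $B_i$ SPD. Then (5), and hence the bounds (4), hold with $\omega=k_0\gamma$ and $\beta=k_1\tau$. In particular, if $\tilde E=E$, then*
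$$M^{-1}=ZE^{-1}Z^T+(I-P_0)\sum_iR_i^TD_iB_i^{-1}D_iR_i\,(I-P_0^T)$$
*and*
$$\kappa(M^{-1}A)\le(1+k_1\tau)\max(1,k_0\gamma).$$

The remaining estimate of [1], for SORAS without GenEO enrichment, is again a special case. Its constants $\tau_0$ and $\gamma_0$ are the largest eigenvalues of GEVPs 4.1 and 4.2 over all subdomains. When $\tau_0$ is finite, the choice $\tau=\tau_0$, $\gamma=\gamma_0$ gives $V_0=V_G$.

## References

[1] N. Bootland, V. Dolean, F. Nataf and P.-H. Tournier. Two-level DDM preconditioners for positive Maxwell equations. arXiv:2012.02388, 2020.

[2] N. Bootland, V. Dolean, F. Nataf and P.-H. Tournier. A robust and adaptive GenEO-type domain decomposition preconditioner for H(curl) problems in three-dimensional general topologies. arXiv:2311.18783, revised 2025.

[3] V. Dolean, P. Jolivet and F. Nataf. *An Introduction to Domain Decomposition Methods: Algorithms, Theory, and Parallel Implementation.* SIAM, 2015.

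[4] R. Haferssas, P. Jolivet and F. Nataf. An additive Schwarz method type theory for Lions's algorithm and a symmetrized optimized restricted additive Schwarz method. *SIAM J. Sci. Comput.* 39, 2017.

[5] J. Mandel. Balancing domain decomposition. *Comm. Numer. Methods Engrg.* 9, 1993.

[6] F. Nataf. Mathematical analysis of robustness of two-level domain decomposition methods with respect to inexact coarse solves. *Numer. Math.* 144, 2020. Equation numbers refer to arXiv:1912.13225.

[7] Y. Notay. Convergence analysis of perturbed two-grid and multigrid methods. *SIAM J. Numer. Anal.* 45, 2007.

[8] N. Spillane. An abstract theory of domain decomposition methods with coarse spaces of the GenEO family. arXiv:2104.00280, version of April 2021. Later retitled *GenEO spectral coarse spaces in SPD domain decomposition.*

[9] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.* 126, 2014.

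[10] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory.* Springer, 2005.
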